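\documentclass[11pt, reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\oP}{o_{\mathbb{P}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\intr}{int}

\title[First-order bias of entropic maps]{First-order bias of entropic maps between the semidiscrete and continuous settings}
\author{Claude}
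\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tested against Lipschitz vector fields, the bias of the entropic optimal transport map has no first-order term in the regularization parameter $\eps$ when the output measure is finitely discrete. For regular pairs of densities, the first-order term is half the score of the input. We determine this term for outputs of every intermediate or mixed dimension. Let the input be log-concave, and let the output be compactly supported with densities on countably many $\cC^2$ submanifolds. We prove that the entropic potential is continuously differentiable up to $\eps=0$ in $L^p$ for all $p<\infty$, and we identify the derivative. No regularity of the output densities or of the Brenier map is assumed. The result is false for $\cC^{1,\alpha}$ curves, for every $\alpha<1$. The expansion extends to the semidiscrete estimator computed from a sample, and gives its limit law at the critical regularization level.
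\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
Let $P$ be an input measure on $\R^d$ with density $\rho$, and let $Q$ be an output measure. Their optimal coupling for the quadratic cost is induced by the \emph{Brenier map} $T^0=\nabla\phi^0$ \cite{Bre91}. In computations, $T^0$ is commonly replaced by the \emph{entropic map} $T^\eps=\nabla\phi^\eps$ \cite{PNW21}. Inference about $T^0$ then depends on the bias $T^\eps-T^0$.

The first-order term of this bias is understood at two extremes. For finitely discrete $Q$, Sadhu, Goldfeld, and Kato \cite{SGK24} proved that
\begin{equation}\label{eq:SGK}
\langle\varphi,T^\eps-T^0\rangle_{L^2(P)}=O\big(\eps^2\log^3(1/\eps)\big)
\end{equation}
for Lipschitz vector fields $\varphi$, although the $L^2(P)$ error has order $\sqrt\eps$. Thus the derivative at $\eps=0$ exists in a weak norm, and it is zero. For sufficiently regular pairs of densities, the derivative is $\frac12\nabla\log\rho$ \cite{Mor24,MP26}. Many models for data belong to neither class. The output may live on a submanifold, or on strata of different dimensions, and its density may vanish or jump. The Brenier map can then be discontinuous and non-injective, and there is no regularity theory with which to linearize the Monge--Amp\`ere equation.

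We show that the weak derivative exists for all such outputs when $P$ is log-concave. Let $J(x)$ be the product of the nonzero eigenvalues of $\nabla^2\phi^0(x)$, and set $\mathcal J(Q)=\int\log J\,dP$. Up to additive constants, our main result reads
\[
\phi^\eps=\phi^0+\eps a+o(\eps)\ \text{ in } L^p(P),\qquad a=\frac12\Big(\log J-\frac{\delta\mathcal J}{\delta Q}\circ T^0\Big).
\]
The existence of the first variation is part of the statement, which also covers nonintegrable $\log J$. The formula gives $a=0$ for every purely atomic output and $a=\frac12\log\rho$ for every absolutely continuous one. In between, $a$ depends on the geometry of the output. We deduce the expansion $T^\eps=T^0+\eps\nabla a+o(\eps)$ in a dual Lipschitz norm, and we prove its counterpart for the empirical entropic map.

The proof reduces the expansion to a local computation. Differentiating in $\eps$ is dual to differentiating in $Q$ the entropy of $X$ given $Y$ under the entropic coupling. The limit of this entropy can be found by Laplace's method at almost every point. Our main estimate, Lemma~\ref{lem:diff}, shows that the entropy is differentiable in $Q$ \emph{uniformly in $Q$ and $\eps$}. This allows the limit and the derivative to be exchanged.

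\subsection{Literature review}
Entropic potentials converge under very weak assumptions \cite{NW22}. For absolutely continuous marginals, asymptotics of the entropic cost appear in \cite{CT21,Pal24,MS25,CGN26}, and rates for potentials with a smooth, strongly convex limit appear in \cite{GMS26}. The semidiscrete case is treated in \cite{ANS22,Del22,SGK24}. The works closest to ours are \cite{SGK24} and \cite{Mor24,MP26}. We know of no earlier first-order expansion of the entropic map from a density to a general curved submanifold, or to an arbitrary density.

Several of our tools are borrowed. Pr\'ekopa's theorem was applied to the entropic semidual in \cite{Del22}. Our identity \eqref{eq:bochner} is an entropic relative of the concavity and Bochner arguments used for Brenier potentials in \cite{Ope26,LM26}. Lemma~\ref{lem:prekopa} combines displacement interpolation \cite{McC97} with the dilation argument of \cite{FMW16}, and it contains a dimensional Brascamp--Lieb inequality of the kind studied in \cite{BGG18}. The use of an obstacle problem to prove a weak $(1,1)$ bound follows \cite{OSS26}.

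\subsection{Organization}
Section~\ref{sec:back} recalls the two transport problems. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\cH^k$ for Hausdorff measure, $H^+$ for the pseudoinverse of a matrix $H$, and $\nu(f)=\int f\,d\nu$. The norm $\|\cdot\|_p$ refers to $P$ for functions of $x$ and to the output measure for functions of $y$. The mean-zero subspace of $L^p$ is $L^p_0$. Terms that tend to zero in probability are denoted by $\oP(1)$.

\section{Background}\label{sec:back}

Throughout, $P$ has a log-concave density $\rho=e^{-U}$ with support $\cX$, and $Q$ has compact support $\cY$.

\subsection{Optimal transport}
The Brenier potential $\phi^0$ is convex and Lipschitz on $\cX$, and we normalize it by $P(\phi^0)=0$. By Alexandrov's theorem \cite[Chapter 14]{Vil09}, at almost every point a locally semiconvex function has a second-order expansion, and its gradient is differentiable relative to the set where it is defined. Let $H$ be this pointwise Hessian of $\phi^0$. It is the density of the absolutely continuous part of the distributional Hessian.

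Let $J(x)$ be the product of the nonzero eigenvalues of $H(x)$, with $J(x)=1$ if $H(x)=0$. Let $P_y$ be the law of $X\sim P$ given $T^0(X)=y$. If $Q$ has a Lebesgue density $q$, then $P_y$ is a point mass and the Jacobian equation $\det H=\rho/(q\circ T^0)$ holds $P$-a.e. The latter is valid for any pair of densities \cite{McC97}.

\subsection{Entropic optimal transport}
For $\eps>0$, let $\pi^\eps$ maximize $\int\langle x,y\rangle\,d\pi-\eps\KL(\pi\|P\otimes Q)$ over the couplings of $P$ and $Q$. It is the unique coupling of the form
\[
\pi^\eps=e^{\ell}\,P\otimes Q,\qquad \ell(x,y)=\frac{\langle x,y\rangle-\phi^\eps(x)-\psi^\eps(y)}{\eps};
\]
see \cite{Nut21}. We normalize $P(\phi^\eps)=0$, and extend the potentials to $\R^d$ by requiring $\int e^{\ell(x,\cdot)}dQ=\int e^{\ell(\cdot,y)}dP=1$. For $(X,Y)\sim\pi^\eps$,
\[
T^\eps(x)=\nabla\phi^\eps(x)=\E[Y\mid X=x],\qquad \eps\nabla^2\phi^\eps(x)=\Cov(Y\mid X=x).
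\]

We use the following standard stability property. Let $\eps_n\ge0$ tend to zero, and let $Q_n\to Q$ weakly with supports in a fixed compact set. The corresponding couplings $\pi_n$ and potentials $\phi_n$ satisfy
\begin{equation}\label{eq:stab}
Y-T^0(X)\to0\ \text{ in $\pi_n$-probability},\qquad \phi_n\to\phi^0\ \text{ locally uniformly on }\cX.
\end{equation}
Indeed, resampling $Y$ within the cells of a fine finite partition changes the transport cost little and leaves a bounded divergence. So every limit point of $\pi_n$ is the Brenier coupling. Lusin's theorem gives the first assertion, and the second follows because the $\phi_n$ are equi-Lipschitz. If $Q_n\le2Q$, Lusin's theorem also gives $f(Y)-f(T^0(X))=\oP(1)$ for every Borel function $f$.

\section{Main results}\label{sec:main}

\begin{assumption}[Conditions on marginals]\label{asp}
(i) The input $P$ has a log-concave density. (ii) The output $Q$ is compactly supported, and
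\[
Q=\sum_i q\,\cH^{k_i}|_{E_i}
\]
for a Borel function $q>0$ and countably many disjoint Borel sets $E_i\subset M_i$. Here $M_i$ is an embedded $\cC^2$ submanifold of $\R^d$ of dimension $k_i\in\{0,\dots,d\}$.
\end{assumption}

Condition (i) includes the Gaussian and uniform reference measures used for multivariate quantiles. Condition (ii) includes every compactly supported countable mixture of atoms, Lebesgue densities, and densities on $\cC^2$ submanifolds. The submanifolds may intersect or accumulate. Set
\[
k=k_i\ \text{ on }E_i,\qquad \bar k=Q(k),\qquad j(y)=\int\log J\,dP_y.
\]
Given $g\in L_0^\infty(Q)$, a subscript $t$ marks the objects associated with the output $Q_t=(1+tg)Q$.

\begin{theorem}[First-order expansion]\label{thm:main}
Under Assumption~\ref{asp}, the following hold for every $p\in[1,\infty)$.
\begin{enumerate}
\item[(i)] The function $j$ is finite $Q$-a.e., and there is a unique $b\in L^p_0(Q)$ such that
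\[
\lim_{t\to0}\frac1t\int(j_t-j)\,dQ=\int bg\,dQ\qquad\text{for all }g\in L_0^\infty(Q).
\]
\item[(ii)] The map $\eps\mapsto\phi^\eps$ is continuously differentiable from $[0,\infty)$ to $L^p(P)$. Its derivative at $\eps=0$ is
\begin{equation}\label{eq:a}
a=\tfrac12\big(\log J-(j+b)\circ T^0\big).
\end{equation}
\item[(iii)] If $Q$ is purely atomic, then $a=0$. If $Q$ is absolutely continuous, then $a=\frac12(\log\rho-P(\log\rho))$. In all cases, $\langle\id,T^\eps-T^0\rangle_{L^2(P)}=-\bar k\eps/2+o(\eps)$.
\end{enumerate}
\end{theorem}

\begin{remark}[A curved output]
Let $P=N(0,I_d)$ with $d\ge2$, and let $Q$ be uniform on the unit sphere. Then $\phi^0$ is $\|x\|$ up to a constant, $J=\|x\|^{1-d}$, and $j+b$ is constant by symmetry. So $a=-\frac{d-1}{2}\log\|x\|$ up to a constant. In particular, the theorem does not extend to $p=\infty$, even locally.
\end{remark}

To pass to maps, let $\cC_0^1$ be the space of bounded Lipschitz vector fields on $\cX$ that vanish on $\partial\cX$, with the bounded Lipschitz norm. The boundary condition is void if $\cX=\R^d$. As in \cite{SGK24}, we identify a map $T$ with the functional $\varphi\mapsto\langle\varphi,T\rangle_{L^2(P)}$. Accordingly, $\nabla a$ denotes the functional
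\[
\varphi\mapsto-\int a\,\big(\operatorname{div}\varphi+\langle\varphi,\nabla\log\rho\rangle\big)\,dP.
\]

\begin{corollary}[Expansion under the dual Lipschitz norm]\label{cor:map}
Suppose that Assumption~\ref{asp} holds and $\int_{\intr\cX}\|\nabla\log\rho\|^2dP<\infty$. Then
\[
\|T^\eps-T^0-\eps\nabla a\|_{(\cC_0^1)^*}=o(\eps),\qquad \|2T^\eps-T^{2\eps}-T^0\|_{(\cC_0^1)^*}=o(\eps).
\]
If also $\cX=\R^d$, then $\nabla a=0$ if and only if $Q$ is purely atomic, and $\nabla a=\frac12\nabla\log\rho$ if and only if $Q$ is absolutely continuous.
\end{corollary}

For a Gaussian input, the cancellation behind \eqref{eq:SGK} thus characterizes the atomic outputs within Assumption~\ref{asp}. Subtracting the score term removes the first-order bias only in full dimension. Extrapolation in $\eps$ removes it in all cases, and requires no knowledge of the dimension.

The regularity of the submanifolds cannot be lowered in the H\"older scale.

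\begin{proposition}[Failure for $\cC^{1,\alpha}$ curves]\label{prop:sharp}
Let $P=N(0,I_2)$ and $\alpha\in(0,1)$. There is $f\in\cC^{1,\alpha}([0,1])$ such that, if $Q$ is the law of $(\xi,f(\xi))$ with $\xi$ uniform on $[0,1]$, then
\[
\liminf_{\eps\downarrow0}\frac{\langle\id,T^0-T^\eps\rangle_{L^2(P)}}{\eps}\le\frac12<\frac2{3+\alpha}\le\limsup_{\eps\downarrow0}\frac{\langle\id,T^0-T^\eps\rangle_{L^2(P)}}{\eps}.
\]
In particular, $(\phi^\eps-\phi^0)/\eps$ has no weak limit in $L^2(P)$.
\end{proposition}

We turn to estimation. Let $\hat Q_n$ be the empirical measure of $n$ independent draws from $Q$, and let $\hat\phi_n^\eps$, $\eps\ge0$, be the potentials for the semidiscrete pair $(P,\hat Q_n)$. The constant in \eqref{eq:SGK} depends on the atoms, whose number may now grow with $n$. The next result gives the effect of regularization in this regime.

\begin{theorem}[Expansion of the empirical potential]\label{thm:emp}
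Suppose that Assumption~\ref{asp} holds with $\cX$ bounded and with finitely many sets $E_i$, each relatively compact in $M_i$. Set $k_*=\max_ik_i$. Let $\eps_n\to0$, with $\liminf_n\sqrt n\,\eps_n>0$ if $k_*\le3$, and $n^{2/k_*}\eps_n/\log n\to\infty$ if $k_*\ge4$. Then, for every $p<\infty$,
\[
\big\|\eps_n^{-1}(\hat\phi_n^{\eps_n}-\hat\phi_n^0)-a\big\|_p\to0\quad\text{in probability}.
\]
\end{theorem}

\begin{corollary}[Limit law at the critical regularization]\label{cor:clt}
Let $P$ and $Q$ be as in Theorem~\ref{thm:emp} with $k_*\le3$, and suppose that $\sqrt n(\hat\phi_n^0-\phi^0)\stackrel{d}{\to}\mathbb G$ in $L^1(P)$. If $\sqrt n\,\eps_n\to\tau\in[0,\infty)$, then in $L^1(P)$,
\[
\sqrt n(\hat\phi_n^{\eps_n}-\phi^0)\stackrel{d}{\to}\mathbb G+\tau a,\qquad \sqrt n(2\hat\phi_n^{\eps_n}-\hat\phi_n^{2\eps_n}-\phi^0)\stackrel{d}{\to}\mathbb G.
\]
If $\log\rho$ is Lipschitz on $\cX$, the corresponding limits hold for the gradients in $(\cC_0^1)^*$.
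\end{corollary}

By \cite[Theorem 2.4]{GMS26}, the hypothesis holds with $\mathbb G$ centered Gaussian when $d\le3$, $\partial\cX$ is $\cC^{2,\alpha}$, $\rho$ is positive and $\cC^{1,\alpha}$ on $\cX$, and $\phi^0$ has a strongly convex extension that is $\cC^{3,\alpha}$ near $\cX$. For nonconstant $\rho$, a shift therefore appears at $\eps_n\asymp n^{-1/2}$. For finitely discrete $Q$, by contrast, $\eps_n$ may be almost as large as $n^{-1/4}$ \cite{SGK24}.

\begin{remark}[Scope]
In \cite{SGK24}, $\rho$ is positive and Lipschitz on a convex body, which neither implies nor follows from log-concavity. Our uniform estimates rely on log-concavity. We give no rate for the $o(\eps)$ terms. Apart from $\varphi=\id$, we do not treat test fields that are nonzero on $\partial\cX$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}
In this subsection, $Q$ is any compactly supported probability measure. The constants hidden in $\lesssim$ depend only on $d$ and on the exponents $p$ and $\theta$. They never depend on $P$, $Q$, or $\eps$.

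If $G$ is log-concave with a maximum at the origin, then $G(x/\lambda)^\lambda\ge G(0)^{\lambda-1}G(x)$ for $\lambda\ge1$. Hence every integrable log-concave $G$ satisfies
\begin{equation}\label{eq:dilate}
\int G^\lambda\ge\lambda^{-d}\|G\|_\infty^{\lambda-1}\int G,\qquad\lambda\ge1.
\end{equation}
For a log-concave density $\varrho$, set $\Gamma_\lambda=\log\int\varrho^\lambda$ and $h=-\int\varrho\log\varrho=-\partial_\lambda\Gamma_\lambda|_{\lambda=1}$. Taking $G=\sqrt\varrho$ and $\lambda=2$ in \eqref{eq:dilate} gives $\int(\|\varrho\|_\infty/\varrho)^{1/2}\varrho\le2^d$. Therefore
\begin{equation}\label{eq:moments}
\int|\log\varrho+h|^p\varrho\lesssim1,\qquad|\partial_\lambda^n\Gamma_\lambda|\le C_{n,d}\quad(n\ge2,\ 1\le\lambda\le2).
\end{equation}
The second bound follows from the first, since the derivatives are cumulants of $\log\varrho$ under the log-concave density proportional to $\varrho^\lambda$.

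\begin{lemma}\label{lem:prekopa}
Let $F$ be log-concave on $\R\times\R^d$, and suppose that $\Lambda(\lambda,t)=\log\int F(t,x)^\lambda dx$ is finite and smooth for $\lambda>0$. Set $\mu(t)=\Lambda(1,t)$, and let $\Gamma_\lambda(t)$ and $h(t)$ correspond to the density $\varrho_t=e^{-\mu(t)}F(t,\cdot)$. With dots denoting $t$-derivatives,
\[
|\ddot\Gamma_\lambda|+\dot\Gamma_\lambda^2+\dot h^2\lesssim-\ddot\mu,\qquad1\le\lambda\le2.
\]
\end{lemma}

\begin{proof}
It suffices to work at $t=0$. We first show that
\begin{equation}\label{eq:compare}
0\le-\ddot\Lambda(\lambda,0)\le-\lambda^{d+1}\ddot\mu(0).
\end{equation}
The left inequality is Pr\'ekopa's theorem. For the right one, put $\delta=\mu(0)-\frac12(\mu(t)+\mu(-t))\ge0$ and $G=e^\delta\varrho_0$. Couple $X_\pm\sim\varrho_{\pm t}$ by the Brenier map, and let $\bar\varrho$ be the density of $\bar X=(X_++X_-)/2$. The Jacobian equation, the inequality $\det\frac{I+A}2\ge\sqrt{\det A}$ for $A\succeq0$, and log-concavity of $F$ give
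\[
\bar\varrho(\bar X)\le\sqrt{\varrho_t(X_+)\varrho_{-t}(X_-)}\le G(\bar X)\quad\text{a.s.}
\]
So $\bar\varrho\le G$, and $\int\bar\varrho^\lambda=\E\bar\varrho(\bar X)^{\lambda-1}\le(\int\varrho_t^\lambda\int\varrho_{-t}^\lambda)^{1/2}$. By \eqref{eq:dilate},
\[
\int(G^\lambda-\bar\varrho^\lambda)\le\lambda\|G\|_\infty^{\lambda-1}(e^\delta-1)\le\lambda^{d+1}\delta\int G^\lambda.
\]
Together these yield $1-\lambda^{d+1}\delta\le\exp\{\frac12\Lambda(\lambda,t)+\frac12\Lambda(\lambda,-t)-\Lambda(\lambda,0)\}$. Letting $t\to0$ proves \eqref{eq:compare}. Since $\Gamma_\lambda=\Lambda-\lambda\mu$, the bound on $\ddot\Gamma_\lambda$ follows.

Next, $(\lambda,t,x)\mapsto\lambda\log F(t/\lambda,x/\lambda)$ is concave. By Pr\'ekopa's theorem, so is $d\log\lambda+\Lambda(\lambda,t/\lambda)$. At $t=0$, the Hessian of this function has diagonal entries $-d/\lambda^2+\partial_\lambda^2\Lambda\ge-d$ and $\ddot\Lambda/\lambda^2$, and off-diagonal entry $\partial_\lambda(\dot\Gamma_\lambda/\lambda)$. Hence $|\partial_\lambda(\dot\Gamma_\lambda/\lambda)|^2\lesssim-\ddot\mu$ by \eqref{eq:compare}. As $\Gamma_1=0$, evaluation at $\lambda=1$ bounds $\dot h$, and integration in $\lambda$ bounds $\dot\Gamma_\lambda$.
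\end{proof}

Fix $\eps>0$ and let $(X,Y)\sim\pi^\eps$. Given $Y=y$, the variable $X$ has the log-concave density $\rho_y=\rho e^{\ell(\cdot,y)}$. Let $\Gamma_\lambda(y)$ and $h(y)$ correspond to $\rho_y$, and put $s(x,y)=\log\rho_y(x)+h(y)$. Then
\begin{equation}\label{eq:s}
\ell=s-h(Y)+U(X),\qquad\E[s\mid Y]=0,\qquad\E[|s|^p\mid Y]\lesssim1.
\end{equation}
Define $Kf(x)=\E[f(Y)\mid X=x]$, $K^*\chi(y)=\E[\chi(X)\mid Y=y]$, and $L=I-K^*K$. For a probability density $m$ relative to $Q$ with $\log m$ bounded, we write $\Gamma_\lambda[m]$ and $h[m]$ for the functions associated with the output $mQ$.

These objects depend smoothly on $(\eps,m)$. To see this, set, for $z\in L^\infty(Q)$,
\[
\kappa_z(x,y)=\frac{e^{\langle x,y\rangle/\eps+z(y)}}{\int e^{\langle x,y'\rangle/\eps+z(y')}dQ(y')},\qquad m_z(y)=\int\kappa_z(x,y)\,dP(x).
\]
Then $\kappa_z\,P\otimes Q$ is the entropic coupling for the output $m_zQ$. Restricting the denominator to a small ball around $y\in\cY$ gives $\kappa_z\le C_\delta e^{\delta\|x\|}$ for each $\delta>0$, uniformly in $y$ and locally uniformly in $(\eps,z)$. Since $\rho$ decays exponentially, $m_z$, $\Gamma_\lambda$, and $h$ are smooth $L^\infty(Q)$-valued functions of $(\eps,z)$. The same restriction bounds the potential $\psi^\eps$ of any output $mQ$ from above on $\cY$, and Jensen's inequality bounds it from below. So every $m$ as above equals $m_z$ for a bounded $z$, unique up to a constant. The derivative of $z\mapsto\log m_z$ is the operator $L$ for the output $m_zQ$. The Markov kernel $K^*K$ is bounded below by a positive multiple of $Q$, so $L:L^\infty/\R\to L_0^\infty$ is invertible by Doeblin's criterion. The implicit function theorem now gives the claim.

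For $g\in L_0^\infty(Q)$, let $R_\lambda g$ and $Rg$ be the derivatives of $\Gamma_\lambda[1+tg]$ and $h[1+tg]$ at $t=0$. They can be computed along the line $z+tf$, where $m_z=1$ and $Lf=g$. On this line $\partial_t\log\rho_y(x)|_{t=0}=K^*Kf(y)-Kf(x)$, so
\begin{equation}\label{eq:R}
Rg=\E[s\,Kf(X)\mid Y],\qquad R_\lambda g(y)=\lambda\Big(K^*Kf(y)-e^{-\Gamma_\lambda(y)}\int Kf\,\rho_y^\lambda\Big).
\end{equation}

\begin{lemma}\label{lem:riesz}
For $p\in(1,2]$ and $\lambda\in[1,2]$, one has $\|Rg\|_2\lesssim\|g\|_2$ and $\|R_\lambda g\|_p\lesssim\|g\|_p$.
\end{lemma}

\begin{proof}
For each $y$, the function $F(t,x)=\rho(x)\kappa_{z+tf}(x,y)$ is log-concave. Here $\mu=\log m_{z+tf}(y)$, so $\mu(0)=0$ and $\dot\mu(0)=g(y)$. Differentiating $\int e^\mu dQ=1$ twice gives
\begin{equation}\label{eq:bochner}
-\int\ddot\mu(0)\,dQ=\|g\|_2^2.
\end{equation}
Both $L^2$ bounds now follow from Lemma~\ref{lem:prekopa}.

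Set $R_\lambda1=0$. By Marcinkiewicz interpolation, it remains to prove a weak $(1,1)$ bound for $R_\lambda$. It suffices to consider bounded $g\ge0$ and levels $\tau>\|g\|_1$. Iterate the monotone map $w\mapsto(K^*Kw+g-\tau)_+$ from $w=0$. The iterates stay below any nonnegative solution of $L\bar w=g-Q(g)$, so they increase to a bounded fixed point $w\ge0$. Put
\[
g'=g-Lw=\min\{g+K^*Kw,\tau\}.
\]
Then $0\le g'\le\tau$, $Q(g')=\|g\|_1$, and $g'=\tau$ on $\{w>0\}$. Hence $Q(w>0)\le\|g\|_1/\tau$ and $\|g'\|_2^2\le\tau\|g\|_1$. By \eqref{eq:dilate}, $e^{-\Gamma_\lambda}\rho_y^\lambda\le2^d\rho_y$, so \eqref{eq:R} gives $|R_\lambda Lw|\le2^{d+1}K^*Kw$. On $\{w=0\}$, we have $K^*Kw\le\tau$. Therefore
\[
Q\big(|R_\lambda g|>(2^{d+1}+1)\tau\big)\le Q(w>0)+Q(|R_\lambda g'|>\tau)\lesssim\|g\|_1/\tau.\qedhere
\]
\end{proof}

Let $c\in L_0^2(Q)$ be the function such that $Q(cg)=Q(Rg)$ for all $g\in L_0^\infty(Q)$.

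\begin{lemma}[Uniform differentiability]\label{lem:diff}
Let $\theta\in(\frac12,1)$ and $g\in L_0^\infty(Q)$ with $\|g\|_\infty\le\frac12$. Then
\[
\|h[1+g]-h\|_2\lesssim\|g\|_2,\qquad\big|Q(h[1+g]-h)-Q(cg)\big|\lesssim\|g\|_2^{2\theta}.
\]
Moreover, $\|c\|_p\lesssim1$ for every $p<\infty$.
\end{lemma}

\begin{proof}
Integrating Lemma~\ref{lem:riesz} along the outputs $(1+tg)Q$ gives the first bound, and the same bound for $\Gamma_\lambda$. More generally, along $m_t=(1-t)m_0+tm_1$ one has $m_t\ge\min\{m_0,m_1\}$ and
\[
\int\Big|\frac{m_1-m_0}{m_t}\Big|^pm_t\,dQ\le\min\{t,1-t\}^{1-p}\,\|m_1-m_0\|_1.
\]
The $p$th root of the right side is integrable in $t$. So, for $p\in(1,2]$,
\begin{equation}\label{eq:TV}
\big\|\Gamma_\lambda[m_1]-\Gamma_\lambda[m_0]\big\|_{L^p(\min\{m_0,m_1\}Q)}\lesssim\|m_1-m_0\|_1^{1/p}.
\end{equation}

We compare $1+g$ with $\tilde m=m_{z+f}$, where $Lf=g$. By Taylor's formula and Lemma~\ref{lem:prekopa},
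\[
\tilde m=e^{g-\delta},\qquad|\Gamma_\lambda[\tilde m]-\Gamma_\lambda-R_\lambda g|\lesssim\delta,\qquad\text{where }\ \delta=-\int_0^1(1-t)\ddot\mu(t)\,dt\ge0.
\]
Since $Q(\tilde m)=1$, we have $Q(e^g(1-e^{-\delta}))=Q(e^g-1-g)\le\|g\|_2^2$. It follows that $Q(\min\{\delta,1\})\lesssim\|g\|_2^2$ and $\|\tilde m-1-g\|_1\le2\|g\|_2^2$. On $\{\delta\le1\}$, both $\tilde m$ and $1+g$ exceed $e^{-2}$, and we apply \eqref{eq:TV}. On $\{\delta>1\}$, which has mass $\lesssim\|g\|_2^2$, we apply Cauchy--Schwarz and the $L^2$ bounds. The result is
\begin{equation}\label{eq:renyi}
\|\Gamma_\lambda[1+g]-\Gamma_\lambda-R_\lambda g\|_1\lesssim\|g\|_2^{2/p}.
\end{equation}

To pass from $\Gamma_\lambda$ to $h$, let $N(\lambda)$ be either $\Gamma_\lambda[1+g]-\Gamma_\lambda$ or $\Gamma_\lambda[1+g]-2\Gamma_\lambda[1+g/2]+\Gamma_\lambda$. Lagrange interpolation and \eqref{eq:moments} give, for $n\ge1$ and $0<\sigma\le1/n$,
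\[
|N'(1)|\le C_{n,d}\Big(\sigma^{-1}\sum_{i=0}^n|N(1+i\sigma)|+\sigma^n\Big).
\]
Integrate against $Q$, use \eqref{eq:TV} or \eqref{eq:renyi}, and optimize over $\sigma$. With $n$ large and $p$ close to $1$, we obtain
\[
\|h[1+g]-h\|_1\lesssim\|g\|_1^\theta,\qquad\|h[1+g]-2h[1+g/2]+h\|_1\lesssim\|g\|_2^{2\theta}.
\]
Apply the second bound to $2^{-i}g$, multiply by $2^i$, and sum over $i\ge0$. The functions telescope, and the bounds are summable because $2\theta>1$. This gives $\|h[1+g]-h-Rg\|_1\lesssim\|g\|_2^{2\theta}$, which proves the second assertion.

Finally, the choice $g=\frac12(1_A-Q(A))$ shows that $|\int_Ac\,dQ|\lesssim Q(A)^\theta$. With $A=\{\pm c>\tau\}$, this yields $Q(|c|>\tau)\lesssim\tau^{-1/(1-\theta)}$. As $\theta<1$ is arbitrary, $\|c\|_p\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:formula}
Let $a^\eps=\partial_\eps\phi^\eps$ and $\zeta=-\eps\,\partial_\eps\ell$. Then
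\begin{gather}
a^\eps=P(U)-U-\E[s\mid X]-Kc,\qquad\zeta=s-\E[s\mid X]+c(Y)-Kc(X),\label{eq:aeps}\\
\partial_\eps\E\langle X,Y\rangle=\eps\,\partial_\eps\E\ell=-\E\zeta^2.\label{eq:zeta}
\end{gather}
In particular, $\|a^\eps\|_p\lesssim1$ and $\|\phi^\eps-\phi^0\|_p\lesssim\eps$ for $p<\infty$.
\end{lemma}

\begin{proof}
Differentiating the marginal constraints gives $\E[\zeta\mid X]=\E[\zeta\mid Y]=0$. By \eqref{eq:s},
\[
\zeta=\ell+a^\eps(X)+\partial_\eps\psi^\eps(Y)=s+(a^\eps+U)(X)+\beta(Y)
\]
for a bounded function $\beta$. For $f\in L^\infty(Q)$ and $g=Lf$, \eqref{eq:R} gives
\[
0=\E[\zeta\,(f(Y)-Kf(X))]=-Q(Rg)+Q(\beta g).
\]
So $\beta-c$ is constant. Conditioning on $X$ and using $P(a^\eps)=0$ proves \eqref{eq:aeps}. Both $\ell$ and $\langle X,Y\rangle/\eps$ differ from $\zeta$ by a function of $X$ plus a function of $Y$, which proves \eqref{eq:zeta}. The bounds follow from \eqref{eq:moments}, Lemma~\ref{lem:diff}, and \eqref{eq:stab}.
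\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We now impose Assumption~\ref{asp}, and write $h^\eps$, $s^\eps$, and $c^\eps$ to show the dependence on $\eps$. Set
\[
V=\tfrac12\log J+U,\qquad u(y)=P_y(U),\qquad v(y)=P_y(V)=\tfrac12j(y)+u(y),\qquad\omega=V-v\circ T^0.
\]
The proof has three steps. It uses two more lemmas, which are proved afterwards.

\begin{lemma}[Local limit]\label{lem:local}
The function $j$ is finite $Q$-a.e., and $\omega\in L^p(P)$ for all $p<\infty$. For $P$-a.e.\ $x$ with $T^0(x)\in E_i$, the range of $H(x)$ is the tangent space of $M_i$ at $T^0(x)$. As $\eps\downarrow0$,
\begin{gather*}
h^\eps-\tfrac k2\log(2\pi e\eps)\to\log q+v\quad\text{in $Q$-probability},\\
\|\E[s^\eps\mid X]+\omega\|_p\to0,\qquad\E(s^\eps+\omega(X))^2\to\bar k/2.
\end{gather*}
\end{lemma}

\textbf{Step 1}. We identify the weak limit of $c^\eps$. Let $g\in L_0^\infty(Q)$ with $\|g\|_\infty\le1$, and let $|t|\le\frac12$. The output $Q_t$ satisfies Assumption~\ref{asp} with the same $k$ and with density $(1+tg)q$. By Lemma~\ref{lem:local},
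\[
h^\eps[1+tg]-h^\eps\to\log(1+tg)+v_t-v
\]
in probability. By Lemma~\ref{lem:diff}, the left side has $L^2$ norm $\lesssim|t|$, so the convergence holds in $L^1(Q)$. Let $c^0$ be a weak limit point of $c^\eps$ in $L^2(Q)$. Lemma~\ref{lem:diff} with $\theta=3/4$ gives
\begin{equation}\label{eq:vt}
\|v_t-v\|_2\lesssim|t|,\qquad|Q(v_t-v)-tQ(c^0g)|\lesssim|t|^{3/2}.
\end{equation}
This determines $c^0$ uniquely, and $c^0\in L_0^p(Q)$ for all $p<\infty$.

Since $Q_t(u_t)=P(U)=Q(u)$, we have $Q(u_t-u)=-tQ(u_tg)$. Writing $T_t$ for the Brenier map to $Q_t$, stability gives
\[
Q(u_tg)=\int U\cdot\Big(\frac g{1+tg}\circ T_t\Big)\,dP\to\int U\cdot(g\circ T^0)\,dP=Q(ug)\qquad(t\to0).
\]
Hence part (i) holds with $b=2(c^0+u-P(U))$.

\medskip
\textbf{Step 2}. We pass to strong convergence, in a form that also applies to empirical outputs. Call $F\subset\cY$ \emph{tame} if it is a finite disjoint union of compact pieces, each contained in one $E_i$ and in the range of one chart of $M_i$. By Lusin's theorem, we may fix tame sets $F_1,F_2,\dots$ with $Q(F_m)\to1$, on each of which $q$ and $v$ are continuous.

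\begin{lemma}\label{lem:strong}
Let $\eps_n\to0$ be positive, and let $Q_n\to Q$ weakly, with $Q_n$ concentrated on $\cY\cap\bigcup_iE_i$. Let $h_n$, $c_n$, and $K_n$ correspond to $(Q_n,\eps_n)$. Suppose that
\begin{enumerate}
\item[(a)] $Q_n(F_m)\to Q(F_m)$ for every $m$;
\item[(b)] $h_n-\frac k2\log(2\pi e\eps_n)-\log q-v\to0$ in $Q_n$-probability;
\item[(c)] for all $m$, $i$, and $\eta>0$, one has $Q_n(A)\le(1+\eta)Q(A)+o(\eps_n^{k_i/2})$, uniformly over the intersections $A$ of $F_m\cap E_i$ with a ball and a sublevel set of a quadratic polynomial.
\end{enumerate}
Then $K_nc_n\to c^0\circ T^0$ in $L^p(P)$ for every $p<\infty$.
\end{lemma}

The hypotheses hold for $Q_n=Q$. Thus \eqref{eq:aeps} and Lemma~\ref{lem:local} give, in $L^p(P)$,
\[
a^\eps\to P(U)-U+\omega-c^0\circ T^0=\tfrac12\big(\log J-(j+b)\circ T^0\big).
\]
The map $\eps\mapsto\phi^\eps$ is continuous at zero and continuously differentiable on $(0,\infty)$. Part (ii) follows.

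\medskip
\textbf{Step 3}. If $Q$ is purely atomic, then $J_t=1$ for all $t$, so $a=0$. If $Q$ is absolutely continuous, then $\log J=j\circ T^0$, and the Jacobian equation gives $j_t=-u_t-\log q-\log(1+tg)$. By Step 1, $b=u-P(U)$, so $a=-\frac12(U-P(U))$. In general, \eqref{eq:aeps}, the orthogonality of $\zeta$ to functions of $X$ or of $Y$, and Lemma~\ref{lem:local} give
\[
\E\zeta^2=\E[\zeta\,(s^\eps+\omega)]=\E(s^\eps+\omega)^2+P(\omega\,Kc^\eps)+o(1)\to\bar k/2.
\]
The middle term tends to $P(\omega\cdot c^0\circ T^0)=0$. Integrating \eqref{eq:zeta} proves part (iii). \qed

\begin{proof}[Proof of Lemma \ref{lem:local}]
Fix $\eta>0$. Choose a convex body $B\subset\intr\cX$ with $P(B)>1-\eta$ and a tame set $F$ with $Q(F)>1-\eta$. Put $G=\intr B\cap(T^0)^{-1}(F)$ and
\[
\psi_B(y)=\max_{x\in B}\{\langle x,y\rangle-\phi^0(x)\},\qquad\Delta(x,y)=\phi^0(x)+\psi_B(y)-\langle x,y\rangle.
\]
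For a.e.\ $x\in G$, the continuous function $\Delta(x,\cdot)\ge0$ vanishes only at $T^0(x)$.

\emph{Nondegeneracy.} Consider one piece of $F$, with dimension $k$ and chart $\Phi$, and write $T^0(x)=\Phi(\xi(x))$ on its preimage in $G$. The function $\Psi=\psi_B\circ\Phi$ is locally semiconvex, because $\Phi$ is $\cC^2$. The law of $\xi(X)$ is absolutely continuous on $\R^k$. So, for a.e.\ $x$, $\xi=\xi(x)$ is an Alexandrov point of $\Psi$, and
\[
\nabla\Psi(\xi)=D\Phi(\xi)^\intercal x,\qquad\Delta(x,\Phi(\xi+e))=\tfrac12\langle Ae,e\rangle+o(\|e\|^2),
\]
where $A=A(x)=\nabla^2\Psi(\xi)-\sum_lx_l\nabla^2\Phi_l(\xi)\succeq0$. Differentiate the first identity, and the identity $T^0=\Phi\circ\xi$, at a density point of the preimage that is an Alexandrov point of $\phi^0$. This gives $A\,D\xi=D\Phi^\intercal$ and $H=D\Phi\,D\xi$. As $D\Phi$ has rank $k$, the matrix $A$ is invertible, and
\[
H=D\Phi\,A^{-1}D\Phi^\intercal,\qquad J=\det(D\Phi^\intercal D\Phi)/\det A.
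\]
This proves the claim about the range of $H$. For $k=0$, it says that $H=0$.

\emph{A trial measure.} For $x\in G$, define the probability measure
\[
d\gamma_x(y)=N_\eps(x)^{-1}\,1_F(y)\,(2\pi\eps)^{-k(y)/2}e^{-\Delta(x,y)/\eps}\,q(y)^{-1}dQ(y),
\]
and set $d\gamma=1_G(x)\,dP(x)\,d\gamma_x(y)$. For a.e.\ $x$, the point $\xi(x)$ is a density point of its piece in the chart. Laplace's method then shows that $N_\eps(x)\to J(x)^{1/2}$, and that in the chart $\gamma_x$ is within $o(1)$ of $N(\xi(x),\eps A(x)^{-1})$ in total variation.

Let $\nu_k$ be the law of $\|Z\|^2/2$ for $Z\sim N(0,I_k)$. Let $\chi$ be bounded and Borel, and let $\vartheta$ be bounded and Lipschitz. We claim that the two marginals of $\chi(x)\vartheta(\Delta/\eps)\,\gamma$ converge in total variation to $1_G\,\chi\,\nu_{k\circ T^0}(\vartheta)\,P$ and to its image under $T^0$, respectively. The first assertion is bounded convergence. In a chart, the second marginal is within $o(1)$ of the measure with density
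\[
\int\chi(x)\,\eps^{-k/2}\,n_{A(x)}\Big(\frac{\cdot-\xi(x)}{\sqrt\eps}\Big)\,dP(x).
\]
Here the integral is over the preimage of the piece, and $n_A(e)$ is $\vartheta(\frac12\langle Ae,e\rangle)$ times the $N(0,A^{-1})$ density. The map $A\mapsto n_A$ is continuous into $L^1(\R^k)$. So, up to an arbitrarily small error that is uniform in $\eps$, we may assume that $A$ takes finitely many values. Each value contributes the convolution of a fixed integrable function with a rescaled integrable kernel of integral $\nu_k(\vartheta)$. This converges in $L^1$, which proves the claim.

\emph{Comparison with $\pi^\eps$.} Put
\[
W=-\ell-\tfrac{k(Y)}2\log(2\pi\eps)-\log q(Y)-\tfrac12\log J(X).
\]
On $G\times F$,
\[
\log\frac{d\gamma}{d\pi^\eps}=W-\frac\Delta\eps+\log\frac{J^{1/2}}{N_\eps}=\alpha(x)-\beta(y),\qquad\alpha=\frac{\phi^\eps-\phi^0}\eps-\log N_\eps,
\]
for some function $\beta$. The marginals of $\gamma$ and of $1_{G\times F}\pi^\eps$ differ by at most $C\eta+o(1)$ in total variation. Hence
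\[
\int_{G\times F}(\tanh\alpha-\tanh\beta)(e^{\alpha-\beta}-1)\,d\pi^\eps\le C\eta+o(1).
\]
The integrand is nonnegative. For any $\tau,\delta>0$, it is bounded away from zero on $\{|\alpha|\le\tau,\ |\alpha-\beta|\ge\delta\}$. By Lemma~\ref{lem:formula} and the convergence of $N_\eps$, $\alpha$ is asymptotically tight, uniformly in $\eta$. Let $\eps\downarrow0$ and then $\eta\downarrow0$. In this iterated limit, $\alpha-\beta\to0$ in $\pi^\eps$-probability. Therefore $W-\Delta/\eps\to0$ in probability and, since $\gamma$ has mass at most one, $\gamma-\pi^\eps\to0$ in total variation. The claim above thus transfers to $\pi^\eps$. That is, in $L^1$,
\begin{equation}\label{eq:cond}
\E[\vartheta(W)\mid X]\to\nu_{k(T^0(X))}(\vartheta),\qquad\E[\chi(X)\vartheta(W)\mid Y]\to P_Y(\chi)\,\nu_{k(Y)}(\vartheta).
\end{equation}

\emph{Conclusion.} By the definitions,
\[
W+V(X)=h^\eps(Y)-\tfrac{k(Y)}2\log(2\pi\eps)-\log q(Y)-s^\eps.
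\]
Apply \eqref{eq:cond} to a countable convergence-determining family. Every sequence $\eps\to0$ then has a subsequence along which, for a.e.\ $y$, the law of $W+V(X)$ given $Y=y$ converges. The limit is the convolution of $\nu_{k(y)}$ with the law of $V$ under $P_y$. By \eqref{eq:s}, the centered moments of these conditional laws are uniformly bounded. So the means converge, and the limit inherits the moment bounds. This proves the assertions about $j$, $\omega$, and $h^\eps$. By stability, it follows that
\[
s^\eps+\omega(X)=\tfrac12k(T^0(X))-W+\oP(1).
\]
The left side is bounded in every $L^p$, and $\nu_k$ has mean and variance $k/2$. The remaining assertions follow from the first limit in \eqref{eq:cond} by truncation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:strong}]
By Lemma~\ref{lem:diff}, it suffices to treat $p=1$. Let $\sigma_n$ be the sign of $K_nc_n-c^0\circ T^0$. Passing to a subsequence, assume that $\sigma_n\to\sigma$ weakly$^*$ in $L^\infty(P)$. Set $g_n=\frac12(K_n^*\sigma_n-P(\sigma_n))$ and $g(y)=\frac12(P_y(\sigma)-P(\sigma))$. Then $|g_n|,|g|\le1$, and $g_nQ_n\to gQ$ weakly by \eqref{eq:stab}. Also,
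\[
\|K_nc_n-c^0\circ T^0\|_1=2Q_n(c_ng_n)-2Q(c^0g)+o(1).
\]

Fix $t\in(0,\frac12]$. Primes will denote the objects for the output $Q_n'=(1+tg_n)Q_n$ at level $\eps_n$. Note that $Q_n'\to Q_t$ weakly. For $(X,Y)\sim\pi_n'$, define
\[
\Theta_n=s_n'+\log(1+tg_n(Y))-(h_n'-h_n)(Y)+\omega_t(X)+(v_t-v)(T_t(X)).
\]
This sequence is bounded in $L^2$. The terms $s_n'$ and $\omega_t$ have mean zero, and the logarithm has mean at most $t^2$. By Lemma~\ref{lem:diff} and \eqref{eq:vt},
\[
\E\Theta_n\le-t\,\big(Q_n(c_ng_n)-Q(c^0g)\big)+Ct^{3/2},
\]
where $C$ depends only on $d$. As $t$ is arbitrary, it suffices to prove that $\liminf_n\E\Theta_n\ge0$.

We compare the conditional law of $Y$ with a Gaussian. Set
\[
\Xi_n=\frac{\langle H_t(X)^+(Y-T_n'(X)),\,Y-T_n'(X)\rangle}{2\eps_n},\qquad
\tilde\kappa_n=\frac{(2\pi\eps_n)^{-k(Y)/2}J_t(X)^{-1/2}e^{-\Xi_n}}{q(Y)(1+tg_n(Y))}.
\]
By (a) and \eqref{eq:stab}, $v(Y)-v(T_t(X))=\oP(1)$. Together with (b) and \eqref{eq:s}, this gives
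\begin{equation}\label{eq:theta}
\Theta_n+\oP(1)=\ell_n'-\log\tilde\kappa_n+\tfrac{k(Y)}2-\Xi_n\ge1-\tilde\kappa_ne^{-\ell_n'}+\tfrac{k(Y)}2-\Xi_n.
\end{equation}

Fix $\eta>0$, and take $m$ with $Q(F_m)>1-\eta$. Choose a compact set $G\subset\intr\cX$ with $P(G)>1-\eta$ on which $H_t^+$ is continuous and the range statement of Lemma~\ref{lem:local} holds for $Q_t$. We also require $G$ to be null for the singular part of the distributional Hessian of $\phi_t^0$. For a small $r>0$, let $\cA_n$ be the event that $X\in G$, that $Y$ and $T_t(X)$ lie in $F_m$ at distance at most $r$, and that the error term in \eqref{eq:theta} is at most $\eta$ in absolute value. For large $n$, $\pi_n'(\cA_n)\ge1-C\eta$. On $\cA_n$, the points $Y$ and $T_t(X)$ lie in the same piece.

Take $r$ so small that, on each ball of radius $r$ centered in $F_m\cap E_i$, the projection of $M_i$ onto its tangent space at the center is injective with Jacobian at least $1/(1+\eta)$. We also require $q$ to vary by a factor of at most $1+\eta$ on the part of $F_m$ in the ball. For $x\in G$ with $T_t(x)\in F_m\cap E_i$, Gaussian integration on the tangent space gives
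\[
\int_{F_m\cap B(T_t(x),r)}e^{-\Xi_n}\,\frac{dQ}q\le(1+\eta)(2\pi\eps_n)^{k_i/2}J_t(x)^{1/2}.
\]
By (c) and the layer-cake formula, replacing $Q$ by $Q_n$ costs a factor $1+C\eta$ and an additive $o(\eps_n^{k_i/2})$. Since $J_t^{-1}$ is bounded on $G$, we obtain
\[
\limsup_n\E\big[1_{\cA_n}\tilde\kappa_ne^{-\ell_n'}\big]\le1+C\eta.
\]

Next, extend $\rho H_t^+$ from $G$ to a continuous, positive semidefinite matrix field with compact support in $\intr\cX$. By \eqref{eq:stab}, the measures $\nabla^2\phi_n'\,dx$ converge vaguely in $\intr\cX$ to the distributional Hessian of $\phi_t^0$. The portmanteau theorem for the closed set $G$ yields
\[
\limsup_n\E[1_G(X)\Xi_n]=\limsup_n\frac12\int_G\tr(H_t^+\nabla^2\phi_n')\,dP\le\frac12\int_G\tr(H_t^+H_t)\,dP\le\frac{Q_t(k)}2.
\]
On the other hand, $\E[1_{\cA_n}k(Y)]\ge Q_t(k)-C\eta$ for large $n$. Inserting these bounds in \eqref{eq:theta} gives $\liminf_n\E[1_{\cA_n}\Theta_n]\ge-C\eta$. By the $L^2$ bound, the complement of $\cA_n$ contributes $O(\sqrt\eta)$. Letting $\eta\downarrow0$ finishes the proof.
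\end{proof}

\subsection{Proof of Corollary \ref{cor:map}}
Integration by parts gives
\[
\langle\varphi,T^\eps-T^0\rangle_{L^2(P)}=-\int(\phi^\eps-\phi^0)\big(\operatorname{div}\varphi+\langle\varphi,\nabla\log\rho\rangle\big)\,dP.
\]
The second factor is bounded in $L^2(P)$ on the unit ball of $\cC_0^1$, so both expansions follow from Theorem~\ref{thm:main}. If $\cX=\R^d$, the identity also holds for $\varphi=\id$, with the second factor in $L^{3/2}(P)$. Hence
\[
\bar k=2\int a\,\big(d+\langle x,\nabla\log\rho\rangle\big)\,dP.
\]
As $P(a)=0$, the functional $\nabla a$ determines $a$, and so it determines $\bar k$. If it agrees with that of an atomic output, then $\bar k=0$ and $Q$ is atomic. If it agrees with that of an absolutely continuous output, then $\bar k=d$ and $Q$ is absolutely continuous. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}
Let $w$ be the odd $1$-periodic function with $w(\xi)=\frac12\xi(\xi-\frac12)$ on $[0,\frac12]$. It is $\cC^{1,1}$, with $w''=\pm1$. For a large integer $N$ and $I\subset\mathbb N$, the lacunary series
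\[
f_I(\xi)=\sum_{n\in I}N^{-n(1+\alpha)}w(N^n\xi)
\]
belongs to $\cC^{1,\alpha}$. Let $e_I(\eps)=\langle\id,T^0-T^\eps\rangle_{L^2(P)}\ge0$ for the corresponding output. If $I$ is finite, the curve is piecewise quadratic, and $e_I(\eps)/\eps\to\frac12$ by Theorem~\ref{thm:main}.

Now let $I$ be cofinite, and put $\gamma=1/(2+\alpha)$. We claim the following condition of Oberlin type \cite{Obe03}:
\begin{equation}\label{eq:oberlin}
Q(\mathcal E)\le C\,\cH^2(\mathcal E)^\gamma\quad\text{for every ellipse }\mathcal E.
\end{equation}
Call the intervals $[l,l+1]/(2N^n)$, $l\in\mathbb Z$, generation $n$. For $n\in I$, on each such interval $f_I$ is within $2N^{-(n+1)(1+\alpha)}$ of a quadratic whose second derivative has modulus at least $\frac12N^{n(1-\alpha)}$. Let $Z$ be the set where $f_I$ is within $\delta$ of a given affine function. If $\delta\le N^{-(n+1)(1+\alpha)}$, the part of $Z$ in the interval is covered by two intervals of length $CN^{-n-(1+\alpha)/2}$, with $C$ absolute. For $N$ large, $Z$ therefore meets at most a fraction $N^{-(1+\alpha)\gamma}$ of its subintervals of generation $n+1$. By iteration, the measure of $Z$ in any interval of length $r\le1$ is at most
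\[
Cr(\delta/r^{1+\alpha})^\gamma=C(r\delta)^\gamma.
\]
Every ellipse lies in a parallelogram of comparable area with two vertical sides, so \eqref{eq:oberlin} follows.

Let $\mathcal I(\eps)=\E\ell$ and $\Sigma(x)=\Cov(Y\mid X=x)$. Apply the Donsker--Varadhan inequality, conditionally on $X=x$, to the function $-\langle\Sigma(x)^{-1}(y-T^\eps(x)),y-T^\eps(x)\rangle$. With \eqref{eq:oberlin}, this gives
\[
\mathcal I\ge-\tfrac\gamma2P(\log\det\Sigma)-C.
\]
The inverse logarithmic Sobolev inequality \cite{AKSW12} states that a smooth log-concave density $\varrho$ on $\R^d$ with entropy $h$ satisfies $\int\varrho\log\det\nabla^2(-\log\varrho)\le d\log(2\pi e)-2h$. Apply it to $\rho_y$, for which the Hessian is $I_2+\Sigma/\eps^2$. Since $\mathcal I=P(U)-Q(h)$, we get
\[
\mathcal I\ge\tfrac12P(\log\det\Sigma)+2\log(1/\eps).
\]
The two bounds give $\mathcal I(\eps)\ge\frac2{3+\alpha}\log(1/\eps)-C$. By \eqref{eq:zeta} and integration by parts, $\mathcal I(\eps)\le C+\int_\eps^1e_I(t)t^{-2}dt$. Hence $\limsup_{\eps\downarrow0}e_I(\eps)/\eps\ge\frac2{3+\alpha}$.

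For fixed $\eps$, $e_I(\eps)$ is continuous in $I\in\{0,1\}^{\mathbb N}$, by weak stability of optimal and entropic couplings \cite{GNB22}. For $m\ge1$, consider the sets $I$ with $e_I(\eps)/\eps<\frac12+\frac1m$ for some $\eps<\frac1m$. They form an open family, which is dense because it contains all finite sets. Likewise, those with $e_I(\eps)/\eps>\frac2{3+\alpha}-\frac1m$ for some $\eps<\frac1m$ form an open dense family. Baire's theorem gives a set $I$ in all of these families. The last assertion follows from $e_I(\eps)=\int(\phi^0-\phi^\eps)(\|x\|^2-2)\,dP$. \qed

\subsection{Proofs of Theorem \ref{thm:emp} and Corollary \ref{cor:clt}}
The conditions on $\eps_n$ also hold for $t\eps_n$, $0<t\le1$. By Lemma~\ref{lem:formula} and dominated convergence, it suffices to show that $\partial_\eps\hat\phi_n^\eps|_{\eps=\eps_n}\to a$ in $L^p(P)$, in probability. Below, all objects are at level $\eps_n$, and hats refer to the output $\hat Q_n$.

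The measure $\gamma_n=e^\ell\,P\otimes\hat Q_n$ is a probability measure, and $\eps_n\KL(\hat\pi\|\gamma_n)=\hat Q_n(\psi-\hat\psi)$. Exchanging the roles of the two outputs shows that $Q(\hat\psi-\psi)\ge0$. Hence
\begin{equation}\label{eq:KL}
\eps_n\KL(\hat\pi\|\gamma_n)\le(\hat Q_n-Q)(\psi-\hat\psi).
\end{equation}
We bound the right side as in \cite{HSM24}. Since $\cX$ is bounded, $\psi$ and $\hat\psi$ are convex and uniformly Lipschitz. In finitely many charts covering the sets $E_i$, they are uniformly bounded, Lipschitz, and semiconvex. By \cite{Bro76}, this class has metric entropy $O(\delta^{-\max\{k_*,1\}/2})$ at scale $\delta$ in the supremum norm. If $k_*\ge4$, chaining bounds \eqref{eq:KL} by $O_{\mathbb P}(n^{-2/k_*}\log n)$. If $k_*\le3$, the class is Donsker. By \eqref{eq:stab}, $\psi$ and $\hat\psi$ both converge uniformly on $\cY$ to the conjugate of $\phi^0|_{\cX}$. So asymptotic equicontinuity \cite{vdVW96} bounds \eqref{eq:KL} by $\oP(n^{-1/2})$. In both cases, Pinsker's inequality gives $\|\hat\pi-\gamma_n\|_{\mathrm{TV}}\to0$ in probability.

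Both measures have second marginal $\hat Q_n$, and their conditional densities are $\hat\rho_y$ and $\rho_y$. Suppose that these are at a small total variation distance $\delta$. Then $|\log(\hat\rho_y/\rho_y)|\le\sqrt\delta$ outside a set of mass $O(\sqrt\delta)$ under either density. Integrate the identity $\hat h-h=\hat s-s-\log(\hat\rho_y/\rho_y)$ off that set and use \eqref{eq:s}. This gives $|\hat h(y)-h(y)|\lesssim\delta^{1/4}$. Thus $\hat h-h=\oP(1)$ and $\hat s-s=\oP(1)$ under $\hat\pi$. Since $\E\hat Q_n=Q$, Lemma~\ref{lem:local} shows that hypothesis (b) of Lemma~\ref{lem:strong} holds in probability.

Hypothesis (a) is the law of large numbers. The sets in (c) form a Vapnik--Chervonenkis class. By the relative deviation inequality \cite[Theorem 5.1]{BBL05}, with probability tending to one they all satisfy $\hat Q_n(A)\le(1+\eta)Q(A)+C_\eta n^{-1}\log n$. Our conditions imply $n^{-1}\log n=o(\eps_n^{k_*/2})$. Applying Lemma~\ref{lem:strong} along almost surely convergent subsequences, we conclude that $\hat K\hat c\to c^0\circ T^0$ in $L^p(P)$, in probability.

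It remains to treat the conditional mean in \eqref{eq:aeps}. Let $\vartheta$ be truncation at a fixed level $\tau$. By the preceding comparison, $\E_{\hat\pi}[\vartheta(\hat s)\mid X]$ differs from $\int\vartheta(s)e^\ell d\hat Q_n$ by $\oP(1)$ in $L^1(P)$. Splitting at $e^\ell=\delta n$ and bounding the variance of the lower part gives
\[
\E\Big\|\int\vartheta(s)e^\ell\,d(\hat Q_n-Q)\Big\|_1\le\tau\sqrt\delta+2\tau\,\pi^{\eps_n}(e^\ell>\delta n).
\]
The last probability tends to zero for each $\delta>0$. Indeed, $\eps_n^{k_*/2}e^\ell$ is tight by \eqref{eq:s} and Lemma~\ref{lem:local}, while $n\eps_n^{k_*/2}\to\infty$. The moment bounds in \eqref{eq:s} allow us to let $\tau\to\infty$. Hence $\E_{\hat\pi}[\hat s\mid X]\to-\omega$ in $L^p(P)$, in probability, and \eqref{eq:aeps} proves Theorem~\ref{thm:emp}.

Corollary~\ref{cor:clt} follows from Slutsky's lemma, using Theorem~\ref{thm:emp} if $\lim_n\sqrt n\,\eps_n>0$ and the last bound of Lemma~\ref{lem:formula} otherwise. If $\log\rho$ is Lipschitz, the gradient is continuous from $L^1(P)$ to $(\cC_0^1)^*$, which gives the statement for maps. \qed

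\begin{thebibliography}{AKSW12}

\bibitem[AKSW12]{AKSW12} S. Artstein-Avidan, B. Klartag, C. Sch\"utt, and E. Werner. Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 262, 2012.

\bibitem[ANS22]{ANS22} J. Altschuler, J. Niles-Weed, and A. Stromme. Asymptotics for semidiscrete entropic optimal transport. \emph{SIAM J. Math. Anal.} 54, 2022.

\bibitem[BBL05]{BBL05} S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.

\bibitem[BGG18]{BGG18} F. Bolley, I. Gentil, and A. Guillin. Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp--Lieb inequalities. \emph{Ann. Probab.} 46, 2018.

\bibitem[Bre91]{Bre91} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 1991.

\bibitem[Bro76]{Bro76} E. M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.

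\bibitem[CGN26]{CGN26} C. Cardoso-Perell\'o, A. Gonz\'alez-Sanz, and M. Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191.

\bibitem[CT21]{CT21} G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. \emph{J. Funct. Anal.} 280, 2021.

\bibitem[Del22]{Del22} A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. \emph{AISTATS}, 2022.

\bibitem[FMW16]{FMW16} M. Fradelizi, M. Madiman, and L. Wang. Optimal concentration of information content for log-concave densities. \emph{High Dimensional Probability VII}, 2016.

\bibitem[GMS26]{GMS26} A. Gonz\'alez-Sanz, G. Mordant, and S. Sheng. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.

\bibitem[GNB22]{GNB22} P. Ghosal, M. Nutz, and E. Bernton. Stability of entropic optimal transport and Schr\"odinger bridges. \emph{J. Funct. Anal.} 283, 2022.

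\bibitem[HSM24]{HSM24} S. Hundrieser, T. Staudt, and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 60, 2024.

\bibitem[LM26]{LM26} C. Letrouit and T. Manole. Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659.

\bibitem[McC97]{McC97} R. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.

\bibitem[Mor24]{Mor24} G. Mordant. The entropic optimal (self-)transport problem: limit distributions for decreasing regularization with application to score function estimation. Preprint, 2024.

\bibitem[MP26]{MP26} G. Mulcahy and S. Pal. Diffusion approximations to Schr\"odinger bridges and the convergence of entropic potentials. arXiv:2609.22595.

\bibitem[MS25]{MS25} H. Malamut and M. Sylvestre. Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. \emph{SIAM J. Math. Anal.} 57, 2025.

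\bibitem[Nut21]{Nut21} M. Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, 2021.

\bibitem[NW22]{NW22} M. Nutz and J. Wiesel. Entropic optimal transport: convergence of potentials. \emph{Probab. Theory Related Fields} 184, 2022.

\bibitem[Obe03]{Obe03} D. Oberlin. Affine dimension: measuring the vestiges of curvature. \emph{Michigan Math. J.} 51, 2003.

\bibitem[Ope26]{Ope26} OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

\bibitem[OSS26]{OSS26} Y. Ouyang, D. Spector, and C. Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\R^n$. arXiv:2608.18068.

\bibitem[Pal24]{Pal24} S. Pal. On the difference between entropic cost and the optimal transport cost. \emph{Ann. Appl. Probab.} 34, 2024.

\bibitem[PNW21]{PNW21} A.-A. Pooladian and J. Niles-Weed. Entropic estimation of optimal transport maps. arXiv:2109.12004.

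\bibitem[SGK24]{SGK24} R. Sadhu, Z. Goldfeld, and K. Kato. Approximation rates of entropic maps in semidiscrete optimal transport. arXiv:2411.07947.

\bibitem[vdVW96]{vdVW96} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Vil09]{Vil09} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
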